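# Sign preservation and sign reversal for incremental propensity score interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal incremental effects are reported as a curve, giving the mean outcome when all treatment odds are multiplied by a common factor. We ask whether this curve must rise when treatment benefits every unit. It need not, even in a randomized trial with nearly perfect overlap, because extra treatment now can displace treatment later. Let $\Gamma$ be the largest factor by which earlier treatment can lower later treatment odds. We show that with $T$ timepoints the sign is guaranteed when $\log\Gamma$ is below a threshold of exact order $1/\sqrt T$, and we locate the asymptotic constant within a factor of two. The guarantee needs no positivity or parametric assumptions and allows arbitrarily strong positive feedback. It rests on a new correlation inequality for sequentially assigned treatments. We also characterize, up to universal constants, the time-varying increments that restore the sign. Finally we determine exactly which curves a beneficial treatment can produce in long studies, which yields a test for harm.

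## 1 Introduction

Incremental propensity score interventions (Kennedy 2019) multiply the odds of treatment at every timepoint by a factor $\delta$. The resulting mean outcome $\psi(\delta)$ is identified without positivity, and summarizes a study of any length in one plot. It is natural to read the direction of this plot as the direction of the treatment effect. For example, Kennedy (2019) takes a falling curve as evidence that incarceration reduces marriage. With one timepoint this reading is justified, since the slope is a positively weighted treatment effect (Zhou and Opacic 2022).

However, it can fail with two timepoints. Suppose the first treatment is assigned by a fair coin. The second is given with probability 0.9 to those not yet treated, and with probability 0.1 to the others. If the outcome equals the second treatment, then treatment harms nobody. Yet doubling the odds lowers the mean outcome from 0.50 to 0.44. The feedback in this example is extreme, so the question is how much of it the curve can tolerate.

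Questions of sign have been central for instrumental variables (Imbens and Angrist 1994) and fixed effects regressions (de Chaisemartin and D'Haultfœuille 2020). Work on incremental effects has addressed other issues, including many timepoints (Kim et al. 2021), alternative shifts (Wen et al. 2023), unmeasured confounding (Shen et al. 2026), and estimation of slopes (Lai and Wager 2026). The closest causal work is that of McClean et al. (2025) and McClean and Díaz (2025). They point out that contrasts of adaptive interventions include effects on later treatment, and they study preservation of null effects.

The closest mathematical result is the coupling theorem of Veinott (1965) and Kamae et al. (1977); see VanderWeele and Robins (2010) for related results on signed causal graphs. It gives a monotone curve only when negative feedback is entirely absent. We know of no earlier result that tolerates any amount of it.

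In this paper we show that the tolerable amount has order $1/\sqrt T$ on the log odds scale. Below this threshold, every contrast on the curve is a nonnegatively weighted sum of individual treatment effects. Above a constant multiple of it, raising all the odds can lower even the expected number of treatments. We then show how time-varying increments repair the sign, and what the original curve still reveals when they are not used.

## 2 Notation & Setup

We observe iid copies of $(X_1,A_1,\dots,X_T,A_T,Y)$, with covariates $X_t$, binary treatments $A_t$, and outcome $Y$. Overbars denote histories, $H_t=(\overline X_t,\overline A_{t-1})$, and $\pi_t(h)=\mathbb P(A_t=1\mid H_t=h)$. Treatment sequences are ordered coordinatewise. Let $O$ collect all of a unit's potential covariates $X_t^{\overline a_{t-1}}$ and potential outcomes $Y^{\overline a_T}$, the latter assumed integrable.

**Assumption 1** (Consistency). $X_t=X_t^{\overline A_{t-1}}$ and $Y=Y^{\overline A_T}$.

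**Assumption 2** (Exchangeability). $A_t\perp\!\!\!\perp O\mid H_t$.

**Assumption 3** (No harm). $Y^{a}\le Y^{a'}$ whenever $a\le a'$.

Assumption 2 covers potential covariates as well as outcomes, because the interventions are dynamic. It holds in any sequentially randomized trial. Assumption 3 is the monotone treatment response of Manski (1997), and is the hypothesis whose consequences we study. Results for harmful treatments follow by replacing $Y$ with $-Y$.

For $a\in\{0,1\}^{t-1}$, let $p_t(a)=\pi_t(H_t^{a})$ be the propensity score the unit would have after receiving $a$. Call $a$ *reachable* for the unit if $\mathbb P(\overline A_{t-1}=a\mid O)>0$. Under Assumptions 1–2 this probability is $\prod_{s<t}p_s(\overline a_{s-1})^{a_s}\{1-p_s(\overline a_{s-1})\}^{1-a_s}$.

Let $U_1,\dots,U_T$ be iid uniform on $[0,1]$ and independent of $O$. The incremental intervention assigns

$$Q_t=\mathbf 1\big[U_t\le q\{p_t(\overline Q_{t-1});\delta\}\big],\qquad q(p;\delta)=\frac{\delta p}{\delta p+1-p}.$$

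Taking the ratio of path probabilities given $O$ recovers the functional of Kennedy (2019):

$$\psi(\delta)=\mathbb E\big(Y^{\overline Q_T}\big)=\mathbb E\left\{Y\prod_{t=1}^T\frac{\delta A_t+1-A_t}{\delta\pi_t(H_t)+1-\pi_t(H_t)}\right\}.\tag{1}$$

## 3 Sign Preservation Theory

We begin this section by defining a measure of negative feedback. We then find how much of it is compatible with a monotone curve, first for constant increments and then for increments that vary with time.

### 3.1 Negative Feedback

We say that *feedback is at most* $\Gamma\ge1$ if, almost surely, for all $t$ and all reachable $a\le a'$,

$$p_t(a)\{1-p_t(a')\}\le\Gamma\,p_t(a')\{1-p_t(a)\}.\tag{2}$$

In words, additional past treatment never divides a unit's current odds by more than $\Gamma$. It may raise them without limit, and propensity scores may equal zero or one. We also write

$$\gamma=\sqrt\Gamma-1/\sqrt\Gamma,$$

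which is at least $\log\Gamma$, and is close to it for $\Gamma$ near one.

If treatment is never stopped once started, then $\Gamma=1$. If covariates are unaffected by treatment and $\operatorname{logit}\pi_t=\alpha_t(\overline X_t)+\sum_{s<t}\beta_{ts}A_s$, then we can take $\log\Gamma=\max_t\sum_s\max(-\beta_{ts},0)$.

*Remark 1.* Although (2) involves counterfactual covariates, it is implied by a condition on the observed propensity scores. A unit's histories under $a\le a'$ coincide until the treatments first differ. So it suffices that $\pi_t$ satisfy the inequality for all pairs of observable histories that have ordered treatments and coincide until that time.

### 3.2 A Square-Root Threshold

Let $\Gamma_T$ be the supremum of those $\Gamma$ for which $\psi$ is nondecreasing on $(0,\infty)$ under every distribution with $T$ timepoints that satisfies Assumptions 1–3 and has feedback at most $\Gamma$. The next theorem is our main result.

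**Theorem 1.** *We have $\Gamma_2=9+4\sqrt5\approx17.9$. For every $T\ge2$,*

$$\frac1{2+\sqrt{T-1}}\le\log\Gamma_T\le\frac{4\sqrt2}{\sqrt{T-1}},$$

*and*

$$2.76<\sqrt{24/\pi}\le\liminf_{T\to\infty}\sqrt T\log\Gamma_T\le\limsup_{T\to\infty}\sqrt T\log\Gamma_T\le\sqrt{8\pi}<5.02.$$

*Moreover, if $\log\Gamma=14/\sqrt T$ and $T$ is large, there is a trial with feedback at most $\Gamma$ and outcome $Y^{a}=\sum_ta_t$ in which $\psi'(1)<0$.*

All proofs are in the Appendix. The upper bounds come from randomized trials without covariates, whose propensity scores are all within $O(1/\sqrt T)$ of one half. Reversal therefore requires neither confounding nor poor overlap.

The lower bound is the harder part. Feedback can act at all $T$ timepoints, so adding up its effects would suggest a tolerance of only $1/T$. At order $1/\sqrt T$ it can change the probabilities of particular treatment paths by factors exponential in $\sqrt T$, and the outcome may depend on just those paths. The theorem says that the slope is nevertheless nonnegative, with no error term. Our proof replaces the score of the intervention with an auxiliary random walk whose distribution does not depend on the propensity scores. We then show by induction that the treatments remain positively dependent on this walk.

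The guarantee also has content when treatment helps some units and harms others.

**Corollary 1.** *Suppose Assumptions 1–2 hold and feedback is at most $\Gamma<\Gamma_T$. Let $e_t$ be the $t$th unit vector. For $\delta<\delta'$ there are weights $\omega_{t,a}\ge0$, depending only on the unit's propensity scores $p_1,\dots,p_T$, such that*

$$\psi(\delta')-\psi(\delta)=\mathbb E\sum_{t=1}^T\sum_{a:\,a_t=0}\omega_{t,a}\big(Y^{a+e_t}-Y^{a}\big).$$

*The expected total weight equals the increase in the expected number of treatments.*

Thus the effect per additional treatment is a proper weighted average of individual effects of single treatments.

*Remark 2.* Other shifts suffer from reversal too. Let $f$ be any map of propensity scores with $f(1/2)>1/2$ and $f\{1/(1+\sqrt\Gamma)\}<1/2$. For $\Gamma>1$ this includes small multiplicative shifts (Wen et al. 2023). Take the trial in Section 8.2 with equal weights, $m=T-1$ odd, and outcome $A_T$. The observed mean is $1/2$. By the law of large numbers, the shifted mean tends to $f\{1/(1+\sqrt\Gamma)\}<1/2$ as $T\to\infty$.

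### 3.3 Time-Varying Increments

The analyst cannot choose $\Gamma$, but can choose the intervention. Given a nonzero schedule $w_1,\dots,w_T\ge0$, let $\psi_w(\delta)$ be the mean outcome when the odds at time $t$ are multiplied by $\delta^{w_t}$. This is again a single curve through $\psi_w(1)=\mathbb E(Y)$. It is identified without positivity by (1), with $\delta^{w_t}$ in the $t$th factor.

Call $w$ *sign preserving at* $\Gamma$ if $\psi_w$ is nondecreasing whenever Assumptions 1–3 hold and feedback is at most $\Gamma$.

**Theorem 2.** *Let $\Gamma>1$ and $\sigma_t=(\sum_{s<t}w_s^2)^{1/2}$.*

1. *If $w_t\ge4\gamma\sigma_t$ for all $t$, then $w$ is sign preserving at $\Gamma$.*
2. *If $w$ is sign preserving at $\Gamma$, then $w_t\ge\gamma\sigma_t/6$ for all $t$.*

The two conditions agree up to a universal constant, for all horizons, schedules and amounts of feedback. Each increment must offset the feedback caused by the earlier ones, and these accumulate in Euclidean norm. In particular any finite $\Gamma$ can be accommodated, for example by $w_t\propto(1+16\gamma^2)^{t/2}$.

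The cost is that early timepoints get little weight. To quantify this, let $N(w)=(\sum_tw_t)^2/\sum_tw_t^2$ be the effective number of timepoints intervened on.

**Corollary 2.** *The supremum of $N(w)$ over schedules that are sign preserving at $\Gamma>1$ lies between $\min\{T,\,1+\lfloor1/(16\gamma^2)\rfloor\}$ and $\min\{T,\,(1+12/\gamma)^2\}$.*

## 4 Shape & Inference

Here we return to constant increments, and ask what can be learned when feedback exceeds the threshold.

### 4.1 Possible Curves

Fix $\Gamma>1$ and a compact interval $\mathcal D\subset(0,\infty)$.

**Theorem 3.** *Under Assumptions 1–3 with feedback at most $\Gamma$,*

$$\psi(\delta')\ge\psi(\delta)\quad\text{whenever }\delta'\ge\Gamma\delta.\tag{3}$$

*Conversely, every continuous function from $\mathcal D$ to $[0,1]$ satisfying (3) is a uniform limit of incremental curves of randomized trials that satisfy Assumptions 1–3, have feedback at most $\Gamma$, and have outcomes in $[0,1]$.*

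The first statement is the classical coupling argument. The converse shows that it is the only restriction that survives as $T\to\infty$. On an interval whose endpoints have ratio less than $\Gamma$, a treatment that harms nobody can produce any continuous shape, to any accuracy.

### 4.2 Testing No Harm

Let $[\widehat L,\widehat U]$ be a uniform band for $\psi$ on $\mathcal D$ with asymptotic coverage $1-\alpha$, such as the multiplier bootstrap band of Kennedy (2019). Define

$$\widehat\Gamma=\sup\{\delta'/\delta:\ \delta<\delta'\text{ in }\mathcal D,\ \widehat U(\delta')<\widehat L(\delta)\},$$

with $\widehat\Gamma=1$ if there is no such pair. Suppose Assumptions 1–3 hold with feedback at most $\Gamma$. Whenever the band covers, (3) gives $\widehat\Gamma\le\Gamma$. Hence rejecting Assumption 3 when $\widehat\Gamma>\Gamma$ has asymptotic level at most $\alpha$.

If $\Gamma$ is unknown, $\widehat\Gamma$ is a lower confidence bound on the feedback needed to explain a decline without harm. If $\Gamma<\Gamma_T$, any significant decline is evidence of harm.

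## 5 Illustration

In a study with ten timepoints, Kennedy (2019) estimated that quadrupling the odds of incarceration would lower marriage prevalence from 29.4% to 23.6%. By Theorem 3, a true decline over this range is incompatible with no harm if $\Gamma\le4$.

With $\Gamma=10$ it is compatible. Consider a trial that gives each of ten treatments with probability $1/3$, except that the odds of the tenth are divided by ten for anyone who received at least five of the first nine. Let the outcome be $A_{10}$. The exception applies with probability $r=2851/19683$ at $\delta=1$, and with probability $1-r$ at $\delta=4$. Therefore

$$\psi(1)=\frac{1-r}{3}+\frac r{21}\approx29.2\%,\qquad\psi(4)=\frac{2r}3+\frac{1-r}6\approx23.9\%.$$

We do not suggest that this mechanism explains the incarceration data, where feedback is plausibly positive. The example shows that reading the curve as a treatment effect requires an assumption about feedback. That assumption is doubtful when, say, cumulative doses are capped.

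## 6 Discussion

We have shown that incremental curves preserve the sign of treatment effects up to negative feedback of order $1/\sqrt T$, and have described both the remedy and the possible failures beyond that point.

Some caveats are in order. First, a reversed curve is still the correct answer to the policy question it poses, since raising the odds really would lower the mean outcome. What fails is the step from the effect of the policy to the effect of treatment. Second, $\Gamma_T$ is a worst-case threshold, and a particular study may tolerate much more feedback. Third, for $T>2$ we have determined its order but not its exact value.

It would be useful to find the limit of $\sqrt T\log\Gamma_T$, if it exists, and to study feedback with short memory, increments that depend on covariates, and multivalued treatments.

## 7 References

Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications. *Economic Theory* 26, 445–469.

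Christofides, T. C. and Vaggelatou, E. (2004). A connection between supermodular ordering and positive/negative association. *Journal of Multivariate Analysis* 88, 138–151.

de Chaisemartin, C. and D'Haultfœuille, X. (2020). Two-way fixed effects estimators with heterogeneous treatment effects. *American Economic Review* 110, 2964–2996.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 13–20.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica* 62, 467–475.

Kamae, T., Krengel, U. and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Annals of Probability* 5, 899–912.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association* 114, 645–656.

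Kim, K., Kennedy, E. H. and Naimi, A. I. (2021). Incremental intervention effects in studies with dropout and many timepoints. *Journal of Causal Inference* 9, 302–344.

Lai, I. and Wager, S. (2026). Estimating dynamic infinitesimal policy effects under sequential unconfoundedness. arXiv:2604.05639.

Manski, C. F. (1997). Monotone treatment response. *Econometrica* 65, 1311–1334.

McClean, A. and Díaz, I. (2025). Propensity score weighting across counterfactual worlds: longitudinal effects under positivity violations. arXiv:2507.10774.

McClean, A., Levis, A. W., Williams, N. and Díaz, I. (2025). Longitudinal weighted and trimmed treatment effects with flip interventions. arXiv:2506.09188.

Shen, S., Bacak, V. and Kennedy, E. H. (2026). Sensitivity analysis for incremental effects, with application to a study of victimization & offending. arXiv:2601.17779.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 423–439.

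Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica* 58, 197–208.

VanderWeele, T. J. and Robins, J. M. (2010). Signed directed acyclic graphs for causal inference. *Journal of the Royal Statistical Society B* 72, 111–127.

Veinott, A. F. (1965). Optimal policy in a dynamic, single product, nonstationary inventory model with several demand classes. *Operations Research* 13, 761–778.

Wen, L., Marcus, J. L. and Young, J. G. (2023). Intervention treatment distributions that depend on the observed treatment process and model double robustness in causal survival analysis. *Statistical Methods in Medical Research* 32. arXiv:2112.00807.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 229–256.

Zhou, X. and Opacic, A. (2022). Marginal interventional effects. arXiv:2206.10717.

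## 8 Appendix

Throughout, $\theta=\log\delta$ and $v(p)=p(1-p)$. If $\ell=q(u;1/\Gamma)$, then $u(1-\ell)=\Gamma\ell(1-u)$, and so

$$u-\ell=(\Gamma-1)\ell(1-u)=\gamma\sqrt{v(\ell)v(u)},\qquad u-\ell\le(\Gamma-1)\min\{v(\ell),v(u)\}.\tag{4}$$

### 8.1 A Correlation Inequality

We first give a reduction used for both Theorems 1 and 2. Condition on $O$ and fix $\theta$ and $w$. Write $q_t(a)=q\{p_t(a);e^{\theta w_t}\}$. Shifting preserves both reachability and (2). It suffices to show that $\partial_\theta\mathbb Ef(\overline Q_T)\ge0$ for every nondecreasing $f$, since we can then take $f(a)=Y^a$ and average the resulting monotone curves over $O$.

Define

$$u_t(a)=\max\{q_t(b):b\le a,\ b\text{ reachable}\},\qquad\ell_t(a)=q\{u_t(a);1/\Gamma\},$$

where an empty maximum is zero. Both functions are nondecreasing on $\{0,1\}^{t-1}$. By (2), $\ell_t\le q_t\le u_t$ at every reachable sequence.

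Next attach to each $U_t$ an integrable variable $V_t$, such that:

- the pairs $(U_t,V_t)$ are independent across $t$;
- $\mathbb E(V_t\mid U_t)=w_t(1-2U_t)$;
- $\mathbb P(V_t>z\mid U_t=x)$ is nonincreasing in $x$ for each $z$;
- $V_t$ has a bounded density if $w_t>0$, and $V_t=0$ otherwise.

Let $S_t=V_1+\dots+V_t$ and $S_0=0$. Given $\overline Q_T$, the variable $U_t$ is uniform on $[0,q_t]$ or on $(q_t,1]$, according as $Q_t$ is one or zero. Hence $\mathbb E(V_t\mid\overline Q_T)=w_t(Q_t-q_t)$. Differentiating the log probability of a path, as in the usual policy gradient formula (Williams 1992), gives

$$\partial_\theta\mathbb Ef(\overline Q_T)=\mathbb E\Big\{f(\overline Q_T)\sum_tw_t(Q_t-q_t)\Big\}=\operatorname{cov}\{f(\overline Q_T),S_T\}=\int\operatorname{cov}\{f(\overline Q_T),\mathbf 1(S_T>c)\}\,dc.$$

So it is enough to prove the following property at $t=T$:

$$\operatorname{cov}\{f(\overline Q_t),\mathbf 1(S_t>c)\}\ge0\quad\text{for all nondecreasing }f\text{ and all }c.\tag{P$_t$}$$

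This is trivial when $S_t=0$. For given $t$ and $c$, put

$$\beta=\mathbb P(S_t>c),\qquad G(s,p)=\mathbb E\big[\{\mathbf 1(s+V_t>c)-\beta\}\mathbf 1(U_t\le p)\big].$$

The next lemma reduces the induction step to an inequality that involves neither the outcome nor the propensity scores.

**Lemma 1.** *Suppose $w_t>0$ and $(\mathrm P_{t-1})$ holds. Suppose also that, for all $c\in\mathbb R$ and $u\in(0,1)$, with $\ell=q(u;1/\Gamma)$,*

$$\mathbb E\min\{G(S_{t-1},\ell),G(S_{t-1},u)\}\ge0.\tag{5}$$

*Then $(\mathrm P_t)$ holds. Condition (5) is automatic when $S_{t-1}=0$.*

*Proof.* The function $G$ is bounded, Lipschitz in $s$, and concave in $p$. For $p\le p'$, the difference $G(s,p')-G(s,p)$ is nondecreasing in $s$. Also $G(s,0)=0$ and $\mathbb EG(S_{t-1},1)=0$. These two equalities give (5) for $u\in\{0,1\}$. Together with concavity, they give it for all $u$ when $S_{t-1}=0$.

Let $f$ be nondecreasing, write $f_j(a)=f(a,j)$, and define

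$$K(a,s)=f_0(a)G(s,1)+\{f_1(a)-f_0(a)\}\min\big[G\{s,\ell_t(a)\},G\{s,u_t(a)\}\big].$$

Condition on the first $t-1$ pairs. Since $f_1\ge f_0$ and $\ell_t\le q_t\le u_t$, concavity gives

$$\operatorname{cov}\{f(\overline Q_t),\mathbf 1(S_t>c)\}=\mathbb E\{f_0G(S_{t-1},1)+(f_1-f_0)G(S_{t-1},q_t)\}\ge\mathbb EK(\overline Q_{t-1},S_{t-1}).$$

We claim that $\partial_sK(a,s)$ is nondecreasing in $a$ for almost every $s$. Fix an $s$ at which the finitely many functions and minima appearing in $K$ are all differentiable. Let $p^*(a)=u_t(a)$ if $G\{s,u_t(a)\}<G\{s,\ell_t(a)\}$, and $p^*(a)=\ell_t(a)$ otherwise.

This minimizer is nondecreasing. To see this, take $a\le a'$. If $p^*(a)=\ell_t(a)$, then $p^*(a')\ge\ell_t(a')\ge p^*(a)$. Otherwise the chord of $G(s,\cdot)$ over $[\ell_t(a),u_t(a)]$ has negative slope. Moving both endpoints to the right cannot increase the slope of a chord of a concave function. So either the chord at $a'$ has negative slope or its endpoints coincide. In both cases $p^*(a')=u_t(a')\ge p^*(a)$.

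Write $D(p)=\partial_sG(s,p)$. This is nondecreasing in $p$ and lies in $[0,D(1)]$. Where a minimum and its branches are differentiable, its derivative is that of any minimizing branch. Hence

$$\partial_sK(a,s)=f_0(a)\big[D(1)-D\{p^*(a)\}\big]+f_1(a)D\{p^*(a)\}.$$

This expression is nondecreasing in $f_0$ and $f_1$, and also in $D(p^*)$ because $f_1\ge f_0$. The claim follows.

We now compare with an independent copy $S'$ of $S_{t-1}$, a device familiar from supermodular ordering (Christofides and Vaggelatou 2004). Since $K(a,\cdot)$ is Lipschitz and of bounded variation,

$$K(a,s)=K(a,-\infty)+\int\partial_sK(a,z)\mathbf 1(s>z)\,dz.$$

By Fubini's theorem and $(\mathrm P_{t-1})$,

$$\mathbb EK(\overline Q_{t-1},S_{t-1})-\mathbb EK(\overline Q_{t-1},S')=\int\operatorname{cov}\{\partial_sK(\overline Q_{t-1},z),\mathbf 1(S_{t-1}>z)\}\,dz\ge0.$$

Finally $\mathbb EK(a,S')\ge0$ for each $a$, by (5) and $\mathbb EG(S',1)=0$. ∎

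In both applications, $S=S_{t-1}$ is either zero or a sum of independent symmetric log-concave variables. In the latter case it has a symmetric log-concave density $\rho$. Let $F$ be its distribution function, and define

$$\kappa=\inf_{s:\,0<F(s)<1}\frac{\rho(s)}{F(s)\{1-F(s)\}}.$$

A log-concave density has nondecreasing hazard $\rho/(1-F)$ (Bagnoli and Bergstrom 2005). By symmetry, $\kappa\ge2\rho(0)$. Also, a density bounded by $\rho(0)$ has variance at least $1/\{12\rho(0)^2\}$. Therefore

$$\kappa\ge\{3\operatorname{var}(S)\}^{-1/2}.\tag{6}$$

### 8.2 Proof of Theorem 1

*Lower bounds.* Take $w_t=1$ and $V_t=1-2U_t$.

**Lemma 2.** *With this choice, (5) holds if $\Gamma-1\le\kappa/(1+\kappa)$.*

*Proof.* Let $B=\{S_t>c\}$ and $b(x)=\mathbb P(B\mid U_t=x)=1-F(c-1+2x)$. The logit of $F$ has slope at least $\kappa$, so for $x<y$,

$$b(y)\{1-b(x)\}\le e^{-2\kappa(y-x)}b(x)\{1-b(y)\}.$$

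This also holds when $b(y)=0$ or $b(x)=1$. Consequently

$$b(x)-b(y)\ge\{1-e^{-2\kappa(y-x)}\}\cdot b(x)\{1-b(y)\}.$$

Both factors on the right are nonincreasing in $x$ and nondecreasing in $y$. They are therefore nonnegatively correlated when $x$ and $y$ are independent (Harris 1960).

Let $U_-$ and $U_+$ be independent and uniform on $[0,p]$ and $[p,1]$. Since $b$ is nonincreasing with mean $\beta$, we have $\mathbb Eb(U_-)\ge\beta$ and $\mathbb E\{1-b(U_+)\}\ge1-\beta$. The difference $U_+-U_-$ is a convex combination of two standard uniforms, so convexity gives

$$\mathbb Ee^{-2\kappa(U_+-U_-)}\le\frac{1-e^{-2\kappa}}{2\kappa}\le\frac1{1+\kappa},$$

where the last inequality is equivalent to $\tanh\kappa\le\kappa$. Combining these facts,

$$\mathbb EG(S,p)=v(p)\,\mathbb E\{b(U_-)-b(U_+)\}\ge\frac\kappa{1+\kappa}v(p)\beta(1-\beta).$$

Now let $W=\{\ell<U_t\le u\}$. The difference $G(S,u)-G(S,\ell)$ lies between $-\beta\,\mathbb P(B^c\cap W\mid S)$ and $(1-\beta)\mathbb P(B\cap W\mid S)$. So the left side of (5) is at least each of

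$$\mathbb EG(S,\ell)-\beta\,\mathbb P(B^c\cap W)\qquad\text{and}\qquad\mathbb EG(S,u)-(1-\beta)\mathbb P(B\cap W).$$

Since $\mathbb P(W)=u-\ell$, either $\mathbb P(B^c\cap W)\le(1-\beta)(u-\ell)$ or $\mathbb P(B\cap W)\le\beta(u-\ell)$. The left side of (5) is thus at least

$$\beta(1-\beta)\Big[\frac\kappa{1+\kappa}\min\{v(\ell),v(u)\}-(u-\ell)\Big],$$

which is nonnegative by (4). ∎

Let $\kappa_n$ be the value of $\kappa$ for $S_n$, which has variance $\tau_n^2=n/3$. Lemmas 1 and 2 give

$$\Gamma_T-1\ge\min_{1\le n<T}\frac{\kappa_n}{1+\kappa_n}.\tag{7}$$

By (6), $\kappa_n\ge1/\sqrt n$. The finite-$T$ lower bound follows from $\log(1+x)\ge x/(1+x)$.

For the limit, let $\phi$ and $\Phi$ be the standard normal density and distribution function. By the local central limit theorem for bounded densities, $\tau_n\rho/\{F(1-F)\}$ evaluated at $\tau_nx$ converges to $\phi(x)/[\Phi(x)\{1-\Phi(x)\}]$, uniformly for $|x|\le2$. This limit is at least $4\phi(0)$, because for independent standard normals $N_1,N_2$,

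$$4\Phi(x)\{1-\Phi(x)\}=\mathbb P\{\max(|N_1|,|N_2|)>|x|\}\le\mathbb P(N_1^2+N_2^2>x^2)=e^{-x^2/2}.$$

For $|x|>2$, symmetry and monotonicity of the hazard bound the ratio below by the scaled hazard at $x=2$. That tends to $\phi(2)/\{1-\Phi(2)\}>2>4\phi(0)$. Hence $\liminf\sqrt n\,\kappa_n\ge4\sqrt3\,\phi(0)=\sqrt{24/\pi}$. Since every $\kappa_n$ is positive, (7) gives the asymptotic lower bound.

*Upper bounds.* We give the construction for a general schedule. Consider a trial without covariates in which $A_1,\dots,A_m$ are fair coin flips, and let $M=\sum_{s\le m}w_s(A_s-1/2)$. For $t>m$, set

$$\pi_t=\frac1{1+\sqrt\Gamma}\ \text{ if }M>0,\qquad\pi_t=\frac{\sqrt\Gamma}{1+\sqrt\Gamma}\ \text{ otherwise}.$$

Feedback is at most $\Gamma$. The two scores have the same Bernoulli variance $v_0=\sqrt\Gamma/(1+\sqrt\Gamma)^2$, and they differ by $\gamma v_0$. At $\theta=0$, the score of the first $m$ treatments is $M$. So for $t>m$,

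$$\partial_\theta\mathbb E(Q_t)\big|_{\theta=0}=w_tv_0+\mathbb E(\pi_tM)=v_0\{w_t-\gamma\,\mathbb E(M_+)\},\tag{8}$$

where $M_+=\max(M,0)$. For independent fair signs $R_s$, Szarek (1976) proved $\mathbb E|\sum w_sR_s|\ge(\sum w_s^2/2)^{1/2}$. Thus

$$\mathbb E(M_+)\ge\sigma_{m+1}/(4\sqrt2).\tag{9}$$

For unit weights, the central limit theorem also gives $\mathbb E(M_+)\sim\sqrt{m/(8\pi)}$.

Take unit weights, $m=T-1$ and $Y^a=a_T$. Since $\gamma\ge\log\Gamma$, equation (8) shows that $\log\Gamma_T\le1/\mathbb E(M_+)$. This gives both upper bounds.

For $Y^a=\sum_ta_t$, take $m=\lfloor T/3\rfloor$ and $\log\Gamma=14/\sqrt T$. Then

$$\frac{\psi'(1)}T=\frac m{4T}+\frac{T-m}Tv_0\{1-\gamma\,\mathbb E(M_+)\}\to\frac1{12}+\frac16\Big(1-\frac{14}{\sqrt{24\pi}}\Big)<0.$$

*Two timepoints.* With $m=1$ we have $\mathbb E(M_+)=1/4$. So (8) is negative when $\gamma>4$, that is, when $\Gamma>9+4\sqrt5$.

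Conversely, suppose $\gamma\le4$. A nondecreasing function on $\{0,1\}^2$ is a constant plus a nonnegative combination of $a_1$, $a_1a_2$, $\max(a_1,a_2)$ and $a_2$. Put $p=q_1$, $x=q_2(0)$ and $y=q_2(1)$. The first three functions have means $p$, $py$ and $1-(1-p)(1-x)$, all nondecreasing in $\theta$. The mean of the fourth has derivative

$$(1-p)v(x)+p\,v(y)-v(p)(x-y).$$

We need only consider $0<p<1$ and $x>y$. Then (2) and (4) give $x-y\le4\sqrt{v(x)v(y)}$. On the other hand, since $v(p)\le1/4$,

$$(1-p)v(x)+p\,v(y)\ge2\sqrt{v(p)v(x)v(y)}\ge4v(p)\sqrt{v(x)v(y)}.$$

So the derivative is nonnegative. ∎

### 8.3 Proof of Corollary 1

A unit's scores $p_t$, together with any nondecreasing outcome $f$, define a trial without covariates that has feedback at most $\Gamma<\Gamma_T$. Thus, given $O$, every nondecreasing function of the treatment path has at least as large a mean under $\delta'$ as under $\delta$.

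By Strassen (1965), two laws on a finite partially ordered set with this property have a coupling $(B,B')$ with $B\le B'$. Choosing the coupling of minimum Euclidean norm makes it a measurable function of the $p_t$. Now telescope $Y^{B'}-Y^B$ by adding the missing treatments in time order, and let $\omega_{t,a}$ be the conditional probability that the step from $a$ to $a+e_t$ is used. The number of steps is $\sum_t(B_t'-B_t)$. ∎

### 8.4 Proof of Theorem 2 and Corollary 2

Part 2 follows from (8) and (9) with $m=t-1$ and $Y^a=a_t$, since $4\sqrt2<6$.

For part 1 we use a different walk, which also handles large $\Gamma$. Given $U_t$, let $R_t=1$ with probability $1-U_t$, and $R_t=-1$ otherwise. Set $V_t=w_tR_t\xi_t$, with $\xi_t$ an independent standard exponential. The requirements of Section 8.1 hold, and $V_t$ is Laplace with variance $2w_t^2$.

By hypothesis any zero weights come first, and $(\mathrm P_t)$ is trivial at those times. By Lemma 1, it remains to verify (5) when $\sigma=\sigma_t>0$ and $w=w_t\ge4\gamma\sigma$.

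Let $k(s)=\mathbb P(s+V_t>c)-\beta$, so that $\mathbb Ek(S)=0$ and $k'(s)=e^{-|s-c|/w}/(2w)$. Conditioning on $R_t$ gives

$$\mathbb P(s+V_t>c\mid U_t=x)-\beta=k(s)+(1-2x)\,w\,k'(s).$$

Integrating over $x\le p$ yields

$$G(s,p)=p\,k(s)+w\,v(p)k'(s).$$

The difference $G(s,u)-G(s,\ell)$ is continuous and nondecreasing in $s$, with a negative limit at $-\infty$ and a positive limit at $+\infty$. Let $s_1$ be a zero of it. The minimum in (5) is attained at $u$ for $s\le s_1$ and at $\ell$ for $s>s_1$. So the left side of (5) equals

$$w\{v(u)J_-+v(\ell)J_+\}-(u-\ell)C,\tag{10}$$

where

$$J_-=\mathbb E\{k'(S)\mathbf 1(S\le s_1)\},\quad J_+=\mathbb E\{k'(S)\mathbf 1(S>s_1)\},\quad C=\operatorname{cov}\{k(S),\mathbf 1(S>s_1)\}.$$

*Case $\gamma\le1$.* Using (6) with $\operatorname{var}(S)=2\sigma^2$,

$$C=\int k'(s)\big[F\{\min(s,s_1)\}-F(s)F(s_1)\big]ds\le\int k'F(1-F)\le\sqrt6\,\sigma(J_-+J_+).$$

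Here $\sqrt\Gamma\le1.62$, so $\sqrt6\,\sigma(\Gamma-1)=\sqrt{6\Gamma}\,\gamma\sigma\le4\gamma\sigma\le w$. By the inequality in (4), expression (10) is nonnegative.

*Case $\gamma>1$.* Let $S'$ be an independent copy of $S$, and put $\Delta=S-S'$. Then

$$C=\mathbb E\big[\{k(S)-k(S')\}\mathbf 1(S'\le s_1<S)\big].$$

Since $\log k'$ is $(1/w)$-Lipschitz, we have $k'(z)^2\le k'(s)k'(s')e^{(s-s')/w}$ for $s'\le z\le s$. Hence $k(S)-k(S')\le\Delta e^{\Delta/(2w)}\sqrt{k'(S)k'(S')}$ when $\Delta>0$. By Cauchy–Schwarz,

$$C^2\le J_-J_+\,\mathbb E(\Delta^2e^{\Delta/w}).$$

The moment generating function of $\Delta$ is $\prod_{s<t}(1-\lambda^2w_s^2)^{-2}$. Its power series is dominated coefficientwise by that of $(1-\lambda^2\sigma^2)^{-2}$. Differentiating twice at $\lambda=1/w$, and writing $x=\sigma^2/w^2\le1/16$, gives

$$\mathbb E(\Delta^2e^{\Delta/w})\le\frac{4\sigma^2(1+5x)}{(1-x)^4}\le9\sigma^2.$$

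Therefore, by (4) and $3\gamma\sigma\le2w$,

$$(u-\ell)C\le3\gamma\sigma\sqrt{v(u)J_-\,v(\ell)J_+}\le w\{v(u)J_-+v(\ell)J_+\}.$$

So (10) is again nonnegative, which proves the theorem.

For the lower bound in Corollary 2, put weight one on the last $\min\{T,1+\lfloor1/(16\gamma^2)\rfloor\}$ timepoints and weight zero on the rest, and apply part 1.

For the upper bound, $N(w)\le T$ by Cauchy–Schwarz. If $w$ is sign preserving and $w_t>0$, then part 2 and $\sigma_{t+1}\le\sigma_t+w_t$ give

$$w_t=(\sigma_{t+1}-\sigma_t)\frac{\sigma_{t+1}+\sigma_t}{w_t}\le(\sigma_{t+1}-\sigma_t)(1+12/\gamma).$$

Summing over $t$ gives $N(w)\le(1+12/\gamma)^2$. ∎

### 8.5 Proof of Theorem 3

Let $\delta'\ge\Gamma\delta$, and run both interventions with the same uniforms. If the paths so far satisfy $a\le a'$, then (2) gives $q\{p_t(a);\delta\}\le q\{p_t(a');\delta'\}$, so they remain ordered at time $t$. Induction and Assumption 3 give (3).

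For the converse, write the target function as $\chi(\theta)$ on $I=\log\mathcal D$. Let $\epsilon=\log\Gamma$ and fix $\eta>0$. For $L>0$, define

$$g(x)=\max_{s\in I}\{\chi(s)-L(s-x)_+\}_+.$$

This function is Lipschitz and nondecreasing, takes values in $[0,1]$, and satisfies $g\ge\chi$ on $I$.

For large $L$ we also have $g(\theta-\epsilon)\le\chi(\theta)+\eta$ throughout $I$. Otherwise, letting $L\to\infty$ along a subsequence and using compactness, we would find $s,\theta\in I$ with $s\le\theta-\epsilon$ and $\chi(s)\ge\chi(\theta)+\eta$. This contradicts (3). Fix such an $L$. Then

$$\lambda(\theta)=\frac{\chi(\theta)-g(\theta-\epsilon)+2\eta}{g(\theta)-g(\theta-\epsilon)+2\eta}$$

is continuous with values in $[0,1]$, and

$$\big|\lambda(\theta)g(\theta)+\{1-\lambda(\theta)\}g(\theta-\epsilon)-\chi(\theta)\big|\le2\eta.\tag{11}$$

Now construct a trial with $T=2m$ and a single baseline covariate $X_1$, uniform on $[0,1]$. The first $m$ treatments are fair coin flips. Let $\widehat\theta$ be the logit of their average, projected onto $I$. Each of the last $m$ treatments has propensity score $1/2$ if $X_1\le\lambda(\widehat\theta)$, and $1/(1+\Gamma)$ otherwise. Set

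$$Y^a=g\Big\{\operatorname{logit}\Big(\frac1m\sum_{t>m}a_t\Big)\Big\},$$

with $g$ extended to $\pm\infty$ by its limits. Assumptions 1–3 hold, and feedback is at most $\Gamma$.

Under the intervention, the first $m$ treatments are iid with log odds $\theta$. The last $m$ are conditionally iid, with log odds $\theta$ with probability $\lambda(\widehat\theta)$, and $\theta-\epsilon$ otherwise. By Chebyshev's inequality and uniform continuity,

$$\psi(e^\theta)\to\lambda(\theta)g(\theta)+\{1-\lambda(\theta)\}g(\theta-\epsilon)$$

uniformly on $I$ as $m\to\infty$. Since $\eta$ was arbitrary, (11) completes the proof. ∎
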